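# Minimax Preference Complexity of Nonsmooth Policy Optimization via Action Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise preference labels are needed to find a $(\delta,\epsilon)$-Goldstein stationary policy when the objective is only Lipschitz. For $d$ policy parameters, Anonymous (2027) proves that $O(d^3\delta^{-5}\epsilon^{-11/2})$ labels suffice. The best rate we know for the related problem of noisy objective comparisons is $O(d^2\delta^{-3}\epsilon^{-3})$, and it requires an analytic inverse link. Under the assumptions of Anonymous (2027), we show that

$$\widetilde O\big(d\,\min\{d,K\log|\mathcal A|\}\,\delta^{-3}\epsilon^{-3}\big)$$

labels suffice, where $K$ is the horizon and $\mathcal A$ is the action set. The estimator averages parameter perturbations that reproduce the observed actions. We prove a lower bound that matches up to logarithmic factors once $d$ and $K\log|\mathcal A|$ exceed a polylogarithmic threshold. It holds even for learners that know the dynamics and can have arbitrary trajectories labeled. Our estimator evaluates the policy exponentially many times in $K$, and we show that this is unavoidable under oracle access to the policy: with fewer than $|\mathcal A|^{K/2}/40$ evaluations, the optimal label count is $\widetilde\Theta(d^2\delta^{-3}\epsilon^{-3})$.

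## 1 Introduction

In reinforcement learning from human feedback, a learner improves a policy $\pi_x$, $x\in\mathbb R^d$, without observing the return $r(\tau)$ of a trajectory. Its objective is

$$J(x)=\mathbb E_{\tau\sim\mathbb P_x}[r(\tau)],$$

and its information about $r$ consists of noisy comparisons. Zhang & Ying (2025) turn these comparisons into zeroth-order gradient estimates for smooth $J$. Anonymous (2027, Theorem 5) treats Lipschitz $J$ and reaches Goldstein stationarity with $O(d\delta^{-1}\epsilon^{-7/2})$ updates, $O(d^2\delta^{-3}\epsilon^{-7/2})$ trajectories and $O(d^3\delta^{-5}\epsilon^{-11/2})$ labels.

When comparisons act directly on objective values, Chayti et al. (2026) obtain $O(d^2\delta^{-3}\epsilon^{-3})$ comparisons for a class of analytic links. They also prove an $\Omega(d^2\delta^{-2}\epsilon^{-2})$ lower bound, so the factor $d^2$ is necessary in their model.

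Policy optimization offers more information. The learner sees the trajectory, and a perturbation of $x$ affects the return only through the actions taken. Those actions contain at most $K\log_2|\mathcal A|$ bits, which may be far fewer than $d$. This leads to the question:

> **What is the optimal number of preference labels when the learner uses the trajectories as well as their labels?**

### 1.1 Contributions

Let $D=\min\{d,K\log_2|\mathcal A|\}$, with $D=d$ if $\mathcal A$ is infinite.

- **An upper bound below the quadratic rate.** Our method uses $O(\delta^{-1}\epsilon^{-3})$ updates, $O(dD\delta^{-3}\epsilon^{-3})$ trajectories and $\widetilde O(dD\delta^{-3}\epsilon^{-3})$ labels in expectation (Theorem 3). The policy need not be continuous in $x$, and the inverse link need only be Lipschitz.
- **A matching lower bound.** Every learner needs $\widetilde\Omega(dD\delta^{-3}\epsilon^{-3})$ labels (Theorem 4). The hard instances are MDPs with bounded returns, and the output may lie anywhere in $\mathbb R^d$.
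- **A separation between labels and computation.** With oracle access to the policy, improving on $d^2$ requires exponentially many policy evaluations (Theorem 5). Our method attains the $d^2$ rate with no extra evaluations.

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural unless marked otherwise, and tildes hide logarithmic factors.

## 2 Preliminaries

**Preference-based policy optimization.** We consider an episodic MDP with horizon $K$, standard Borel state and action spaces, and $|\mathcal A|\ge2$. The policy kernels $\pi_{x,h}(\cdot\mid s)$ are jointly measurable in $(x,s)$. Executing $\pi_x$ produces $\tau=(s_0,a_0,\dots,a_{K-1},s_K)\sim\mathbb P_x$.

A *policy call* evaluates the learner's policy at a chosen $(x,h,s)$, so one execution takes $K$ calls. Our algorithm only samples an action from each call. Theorem 5 allows a call to reveal the whole action distribution.

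**Preference feedback.** A label for $(\tau,\tau')$ is a Bernoulli variable with mean $\sigma(r(\tau)-r(\tau'))$, where $\sigma$ is known. Labels are conditionally independent, and a pair may be labeled repeatedly.

**Stationarity.** Write $\partial J$ for the Clarke subdifferential and $\partial_\delta J(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial J(y)$. The goal is an output $\widehat x$ with

$$\mathbb E\operatorname{dist}(0,\partial_\delta J(\widehat x))\le\epsilon. \tag{1}$$

This criterion is the same for $J$ and $-J$.

**Smoothing.** For Lipschitz $J$, let $f(x)$ be the average of $J$ over the ball of radius $\nu$ around $x$. Then $f$ is continuously differentiable, and for $U$ uniform on the unit sphere,

$$\nabla f(x)=\frac d\nu\,\mathbb E[J(x+\nu U)U],\qquad \nabla f(x)\in\partial_\nu J(x) \tag{2}$$

(Flaxman et al., 2005; Lin et al., 2022).

## 3 Algorithm

The usual estimator multiplies an estimated return difference by the perturbation $U$. Algorithm 1 replaces $U$ by an average of directions that explain the observed actions equally well. Finding these directions uses neither the environment nor an annotator. Let $I_\sigma=[\sigma(-H),\sigma(H)]$, with $H$ and $L_\sigma$ as in Section 4.

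**Algorithm 1: Action-replay estimator** (input $x$, radius $\nu$, integer $\lambda\ge1$)

1. Draw $U$ uniformly from the unit sphere. Independently execute $\tau\sim\mathbb P_{x+\nu U}$ and $\tau'\sim\mathbb P_x$.
2. If $D<d$, draw $d|\mathcal A|^K$ fresh uniform directions. For each such $U'$, independently sample an action from $\pi_{x+\nu U',h}(\cdot\mid s_h)$ at the states $s_0,\dots,s_{K-1}$ of $\tau$. Accept $U'$ if all $K$ actions agree with those of $\tau$.
3. Let $W$ be the average of $U$ and all accepted directions.
4. Draw $\iota\in\{0,\dots,\lambda\}$ with $\mathbb P(\iota=l)=2^{-l}$ for $l\ge1$. Request $2^\iota$ labels for $(\tau,\tau')$. Let $\widehat p_l$ be the mean of the first $2^l$, and put $y_l=\sigma^{-1}(\operatorname{clip}_{I_\sigma}\widehat p_l)$. Set
$$Y^\circ=y_0+\mathbf 1_{\{\iota\ge1\}}2^\iota(y_\iota-y_{\iota-1}).$$
5. Let $Y$ be the average of $\lceil\lambda L_\sigma^2/H^2\rceil$ independent repetitions of step 4 on the same pair.
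6. Return $\widehat g=(d/\nu)YW$.

The estimates drive a clipped momentum method, which is the online-to-nonconvex conversion of Cutkosky et al. (2023).

**Algorithm 2: Restarted clipped momentum** (input $x$, integers $E,S,N$, scale $Q$)

1. Set $\nu=\delta/2$, $\rho=\delta/(2S)$ and $\eta=\rho/(Q\sqrt S)$.
2. In each of $E$ epochs, record the current $x$ and set $m_1=0$. For $t=1,\dots,S$:
   - Draw $z_t$ uniformly from the segment $[x,x+m_t]$, and set $x\leftarrow x+m_t$.
   - Let $\widehat g_t$ be the average of $N$ independent calls to Algorithm 1 at $z_t$.
   - Let $m_{t+1}$ be the projection of $m_t+\eta\widehat g_t$ onto the centered ball of radius $\rho$.
3. Return a uniformly chosen recorded point $\widehat x$.

## 4 Theoretical framework and complexity

We first bound the estimator, then analyze the updates, and finally compare the total cost with lower bounds. The assumptions are those of Anonymous (2027).

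**Assumption 1.** $J$ is $G$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** Every return lies in $[0,H]$.

**Assumption 3.** The link $\sigma:\mathbb R\to(0,1)$ maps $[-H,H]$ increasingly and bijectively onto $I_\sigma$, and its inverse is $L_\sigma$-Lipschitz there.

Since $I_\sigma$ has length at most one, $L_\sigma\ge2H$.

### 4.1 Preference-oracle accuracy

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses two trajectories and at most $4\lambda^2L_\sigma^2/H^2$ labels in expectation. Its output satisfies*

$$\|\mathbb E\widehat g-\nabla f(x)\|\le\frac{L_\sigma\sqrt d}{2\nu\,2^{\lambda/2}},\qquad \mathbb E\|\widehat g\|^2\le\frac{6dDH^2}{\nu^2}.$$

*If step 2 is omitted, these statements hold with $d$ in place of $D$.*

Appendix B gives the proof. Its main step is the bound $\mathbb E\|W\|^2\le3D/d$.

### 4.2 Momentum updates

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that, given $z_t$ and the past, $\widehat g_t$ estimates $\nabla f(z_t)$ with bias at most $B$ and second moment at most $Q^2$. Then Algorithm 2 satisfies*

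$$\mathbb E\operatorname{dist}(0,\partial_\delta J(\widehat x))\le\frac{2H}{E\delta}+\frac{2Q}{\sqrt S}+2B.$$

This is the guarantee of Cutkosky et al. (2023) and Kornowski & Shamir (2024) with a bias term added. Appendix C proves it for completeness.

### 4.3 Goldstein stationarity and total complexity

We may assume $\epsilon\le G$ and $\delta\epsilon\le H$, since otherwise every point satisfies (1).

**Theorem 3.** *Let Assumptions 1–3 hold, with $0<\epsilon\le G$ and $0<\delta\epsilon\le H$. Put $V=24dDH^2/\delta^2$ and $Q^2=3\min\{G^2,V\}$, and choose*

$$\lambda=\Big\lceil\log_2\frac{64dL_\sigma^2}{\delta^2\epsilon^2}\Big\rceil,\quad N=\Big\lceil\frac V{G^2}\Big\rceil,\quad S=\Big\lceil\frac{16Q^2}{\epsilon^2}\Big\rceil,\quad E=\Big\lceil\frac{8H}{\delta\epsilon}\Big\rceil.$$

*Then Algorithm 2 achieves (1). Its numbers of updates, trajectories and expected labels are at most, respectively,*

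$$C\frac{G^2H}{\delta\epsilon^3},\qquad C\frac{dDH^3}{\delta^3\epsilon^3},\qquad C\frac{dDHL_\sigma^2\lambda^2}{\delta^3\epsilon^3}.$$

*Without replay, the theorem holds with $d$ in place of $D$.*

The proof is in Appendix C.

### 4.4 Lower bounds

In this subsection $\mathcal A$ is finite, and the link satisfies

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)\le\kappa(a-b)^2\qquad(a,b\in[-H,H]).$$

Every continuously differentiable link has a finite $\kappa$, and the Bradley–Terry link has $\kappa=1/8$. Define

$$\Lambda=\log\Big(2+\frac{dH}{\delta\epsilon}+\frac d{\sqrt\kappa\,\delta\epsilon}\Big).$$

For a sufficiently large universal $C$, assume

$$D\ge C\Lambda^3,\qquad \epsilon\le\frac G{C\Lambda^3},\qquad \delta\epsilon\le\frac H{C\Lambda^9}. \tag{3}$$

**Theorem 4.** *Under (3), there are an MDP with horizon $K$ and action set $\mathcal A$, a $d$-parameter policy class, and a finite family of return functions satisfying Assumptions 1 and 2, with the following property. Any learner that achieves (1) for every member of the family uses, on some member, at least*

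$$\frac{c\,dDH}{\kappa\Lambda^{20}\delta^3\epsilon^3}$$

*labels in expectation. The learner may know the dynamics and the policy class, use unlimited trajectories and computation, and request labels for any trajectories.*

**Remark 1.** Theorems 3 and 4 also agree in the return range and the noise level. For $\sigma(z)=(1+e^{-z/t})^{-1}$ with $t\ge H$, both $L_\sigma^2$ and $1/\kappa$ have order $t^2$. Under (3), the minimax label count is therefore $\widetilde\Theta(dDHt^2\delta^{-3}\epsilon^{-3})$.

The next theorem shows that the exponential cost of replay cannot be removed in general.

**Theorem 5.** *Under (3), consider a learner that accesses the policy class only through policy calls and makes at most $|\mathcal A|^{K/2}/40$ of them. If it achieves (1) on every instance satisfying Assumptions 1 and 2, then on some instance its expected number of labels is at least*

$$\frac{c\,d^2H^3}{\Lambda^{19}\delta^3\epsilon^3}.$$

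Under (3), the method without replay stays within this call budget. It matches Theorem 5 up to logarithmic factors for a fixed link and fixed $H$. Both lower bounds are proved in Appendices D–F.

## 5 Comparisons

Table 1 suppresses fixed problem constants and takes $\delta,\epsilon\le1$.

**Table 1: Label complexity for Goldstein stationarity.**

| Result | Setting | Labels |
|---|---|---|
| Anonymous (2027) | Trajectories, Lipschitz inverse link | $O(d^3\delta^{-5}\epsilon^{-11/2})$ |
| Chayti et al. (2026) | Objective comparisons, analytic inverse link | $O(d^2\delta^{-3}\epsilon^{-3})$ |
| Chayti et al. (2026) | Objective comparisons | $\Omega(d^2\delta^{-2}\epsilon^{-2})$ |
| Theorem 3 | Trajectories, Lipschitz inverse link | $\widetilde O(dD\delta^{-3}\epsilon^{-3})$ |
| Theorem 4 | Any learner, under (3) | $\widetilde\Omega(dD\delta^{-3}\epsilon^{-3})$ |
| Theorem 5 | Limited policy calls, under (3) | $\widetilde\Omega(d^2\delta^{-3}\epsilon^{-3})$ |

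The unbiased estimator of Chayti et al. can also be applied to trajectory pairs, so we regard their upper bound as the benchmark. Theorem 3 improves it by the factor $d/D$, up to logarithms, and covers all links allowed by Assumption 3. Their lower bound does not apply here because their learner observes no actions.

## 6 Conclusion

Under (3), the minimax label complexity is $\widetilde\Theta(d\min\{d,K\log|\mathcal A|\}\delta^{-3}\epsilon^{-3})$. It rises to $\widetilde\Theta(d^2\delta^{-3}\epsilon^{-3})$ when the learner has only subexponentially many policy calls. We have not optimized the logarithmic powers, and the optimal rate for $D<C\Lambda^3$ remains open. It would also be useful to identify policy classes for which replay can be carried out in polynomial time.

## A Related work

**Policy optimization from preferences.** Inverting the link separately for each trajectory pair follows Zhang & Ying (2025) and Anonymous (2027). Step 4 of Algorithm 1 applies randomized multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015) to that inversion. Chen et al. (2026) reduce variance by coupling rollouts, which requires smooth policies and control of the random seed.

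**Parameter and action exploration.** Vemula et al. (2019) compare the two forms of exploration, using the policy Jacobian for the second. Nakashima & Kobayashi (2026) apply Rao–Blackwellization to evolution strategies, and replay is a sampled Rao–Blackwellization given the trajectory. Our bound on the posterior mean uses the principle that a sub-Gaussian score retains only as much Fisher information as the bits observed allow (Barnes et al., 2019; Barnes & Özgür, 2021).

**Lower bounds.** Hidden sequential constructions are standard (Carmon et al., 2020), as is the quadratic dimension cost of estimation from noisy values (Shamir, 2013). Zhang et al. (2026) and Xia & Yuan (2026) prove joint dimension and accuracy bounds for Lipschitz sample functions. Like Xia & Yuan, we separate the secrets that enforce the order of stages from those that make each stage costly, and charge queries to stages through a simulation. Zhou et al. (2026) use recursive nesting to fit a long chain into few dimensions. Our setting also requires a globally bounded objective that can be realized with few action bits.

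## B Preference-oracle bounds

*Proof of Theorem 1.* **Labels.** Condition on $(\tau,\tau')$. Put $\Delta=r(\tau)-r(\tau')$ and $p=\sigma(\Delta)$. Telescoping gives $\mathbb EY^\circ=\mathbb Ey_\lambda\in[-H,H]$. Since $\sigma^{-1}\circ\operatorname{clip}_{I_\sigma}$ is $L_\sigma$-Lipschitz, the conditional bias $b=\mathbb EY-\Delta$ satisfies

$$|b|\le L_\sigma\mathbb E|\widehat p_\lambda-p|\le\tfrac12L_\sigma2^{-\lambda/2}.$$

The difference $\widehat p_l-\widehat p_{l-1}$ has mean zero and variance $p(1-p)2^{-l}$. Hence

$$\mathbb E(Y^\circ)^2\le2H^2+2\sum_{l=1}^\lambda2^l\frac{L_\sigma^2}{4\cdot2^l}\le\lambda L_\sigma^2,$$

where the last step uses $2H\le L_\sigma$. Averaging the repetitions gives $\mathbb E[Y^2\mid\tau,\tau']\le2H^2$. One repetition uses at most $\lambda+1$ labels in expectation, which proves the cost bound.

**Directions.** Write $\mu(\tau)=\mathbb E[U\mid\tau]$. Without replay, $W=U$ and $\|W\|=1$. With replay, define

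$$\alpha(u,\tau)=\prod_{h<K}\pi_{x+\nu u,h}(a_h\mid s_h),\qquad \bar\alpha(\tau)=\mathbb E_{U'}\alpha(U',\tau).$$

Let $\mathbb Q$ be the trajectory law of the uniform policy. The transition kernels cancel in the likelihood ratio, so $d\mathbb P_{x+\nu u}/d\mathbb Q=|\mathcal A|^K\alpha(u,\cdot)$. The posterior of $U$ therefore has density $\alpha/\bar\alpha\le1/\bar\alpha$ relative to the uniform law, and

$$\mathbb E[1/\bar\alpha(\tau)]=|\mathcal A|^K\,\mathbb Q(\bar\alpha>0)\le|\mathcal A|^K. \tag{4}$$

The spherical moments satisfy $\mathbb EU_1^{2j}\le(2j-1)!!/d^j$, so $\mathbb Ee^{\langle v,U\rangle}\le e^{\|v\|^2/(2d)}$. By Jensen's inequality and the density bound, for every $v$,

$$\langle v,\mu(\tau)\rangle\le\log\mathbb E[e^{\langle v,U\rangle}\mid\tau]\le\log\frac1{\bar\alpha(\tau)}+\frac{\|v\|^2}{2d}.$$

Take $v=d\mu(\tau)$, average over $\tau$, and apply Jensen's inequality with (4). This gives

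$$\mathbb E\|\mu(\tau)\|^2\le\frac{2K\log|\mathcal A|}d.$$

Given $\tau$, the number $n_{\rm acc}$ of accepted directions is binomial with parameters $d|\mathcal A|^K$ and $\bar\alpha$. Given also the acceptance pattern, $U$ and the accepted directions are independent posterior samples. Thus $\mathbb E[W\mid\tau]=\mu(\tau)$. Using $\mathbb E(1+\mathrm{Bin}(n,a))^{-1}\le1/((n+1)a)$ and (4),

$$\mathbb E\|W\|^2\le\mathbb E\|\mu(\tau)\|^2+\mathbb E\frac1{1+n_{\rm acc}}\le\frac{2K\log|\mathcal A|+1}d\le\frac{3D}d.$$

**Combination.** Given $(\tau,\tau')$, the variables $Y$ and $W$ are independent, and the second-moment bound follows. Since $\tau'$ is independent of $(U,\tau,W)$ and $\mathbb EU=0$,

$$\mathbb E[YW]=\mathbb E[(\Delta+b)U]=\mathbb E[J(x+\nu U)U]+\mathbb E[bU].$$

For a unit vector $v$, we have $|\mathbb E[b\langle v,U\rangle]|\le\sup|b|/\sqrt d$. Together with (2), this proves the bias bound. ∎

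## C Momentum and total complexity

*Proof of Theorem 2.* Fix an epoch. Nonexpansiveness of the projection gives, simultaneously for all $\|u\|\le\rho$,

$$\sum_{t=1}^S\langle\widehat g_t,u-m_t\rangle\le\frac{\rho^2}{2\eta}+\frac\eta2\sum_{t=1}^S\|\widehat g_t\|^2.$$

The right side has expectation at most $\rho Q\sqrt S$. Let $\bar g=S^{-1}\sum_t\nabla f(z_t)$, and take $u=\rho\bar g/\|\bar g\|$, with $u=0$ if $\bar g=0$.

Decompose $\widehat g_t$ into $\nabla f(z_t)$, a bias and a martingale difference. The biases contribute at most $2S\rho B$. The martingale differences have zero expected inner product with $m_t$, and their sum has expected norm at most $Q\sqrt S$. Consequently,

$$\mathbb E\sum_t\langle\nabla f(z_t),m_t\rangle\ge\frac\delta2\Big(\mathbb E\|\bar g\|-\frac{2Q}{\sqrt S}-2B\Big).$$

Because $z_t$ is uniform on its segment, the left side is the expected increase of $f$ during the epoch. These increases sum to at most $H$. Every $z_t$ lies within $\delta/2$ of the recorded point, so (2) places $\bar g$ in $\partial_\delta J$ at that point. Averaging over epochs completes the proof. ∎

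*Proof of Theorem 3.* By Theorem 1, each estimate has bias at most $\epsilon/8$ and second moment at most $V$. The batch average has second moment at most

$$\min\{V,\ (G+\epsilon/8)^2+V/N\}\le Q^2.$$

Theorem 2 gives error at most $\epsilon/4+\epsilon/2+\epsilon/4$. Since $\delta\epsilon\le H$ and $Q\ge\epsilon$, we have $E\le9H/(\delta\epsilon)$ and $S\le17Q^2/\epsilon^2$. Also $NQ^2\le6V$. These inequalities bound the $ES$ updates and the $ESN$ trajectory pairs. Multiplying the latter by the label cost in Theorem 1 finishes the proof. ∎

## D A bounded hard function

Notation from here on is independent of Appendices B and C. Fix integers $k\ge\ell\ge1$ and $m\ge1$. Let $\Gamma$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a large universal $C_0$, set

$$M=112k,\qquad R=C_0k^2,\qquad R_j=2^jR,\qquad A_j=R_j(4+2Mj).$$

Let $\beta_0(0)=0$ and $\beta_0'(t)=\operatorname{clip}_{[-1,1]}t$. For a vector $w$, put $\beta(w)=\sum_i\beta_0(w_i)$. If $\|w\|\ge1$, then

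$$\langle\nabla\beta(w),w\rangle=\sum_i\min\{w_i^2,|w_i|\}\ge\|w\|. \tag{5}$$

Take a complete binary tree of height $\ell$. Each leaf carries a *puzzle* $\xi\in\{\pm1\}^m$, which will be costly to learn. Each internal node carries a *key* $\varphi\in\{\pm k^{-1/2}\}^k$, which will be hard to guess. All puzzles and keys are independent and uniform.

### D.1 The recursion

A node $v$ at height $j$ has two functions $g_v,e_v$ of $(w_1,\dots,w_j,u)\in(\mathbb R^k)^j\times\mathbb R^m$. The function $e_v\in[0,1]$ signals that the subtree is complete.

At a leaf, put $\theta_i=\sqrt m\,u_i/R$, $c_{+1}=\cos$ and $c_{-1}=\sin$. Define

$$s_\xi(u)=\frac1m\sum_i\xi_i\cos2\theta_i,\qquad g_v=2R\Big(1+\frac1m\sum_ic_{\xi_i}(\theta_i)\Big),\qquad e_v=\Gamma(4s_\xi-1).$$

At an internal node of height $j$, with key $\varphi$, left child $v0$ and right child $v1$, write $w=w_j$ and define

$$q_v(w)=\langle\varphi,w\rangle-\frac12\sqrt{1+\|w\|^2}-\frac{\|w\|^2}{64R_j},\qquad \chi=\Gamma\Big(\frac{q_v-1}{R_j}\Big).$$

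With $\psi_j(t)=\int_{-\infty}^t\Gamma(a)\Gamma(R_j+5-a)\,da$, set

$$g_v=(1-\chi)g_{v0}+\chi(A_{j-1}+g_{v1})+M\psi_j(q_v+3e_{v0}),\qquad e_v=\chi e_{v1}. \tag{6}$$

Completing the left subtree creates a slope toward the key, and following that slope activates the right subtree.

The function $q=q_v$ is concave, with $q(0)=-1/2$, $q(16R_j\varphi)\ge3R_j$ and $\|\nabla^2q\|\le1$. We use three further facts.

- **(Q1)** If $q(w)\ge-3$, then $\|w\|<40R_j$ and $\|\nabla q(w)\|\le3$. This follows from $q\le\|w\|/2-\|w\|^2/(64R_j)$.
- **(Q2)** If $-3\le q(w)\le2R_j$, then $\|\nabla q(w)\|\ge1/56$. Indeed, concavity gives $\langle\nabla q(w),16R_j\varphi-w\rangle\ge R_j$, and (Q1) applies.
- **(Q3)** If $q(w)<-2$, then $\|w\|>1$ and $\langle\nabla q(w),w\rangle\le q(w)-q(0)<0$.

**Lemma 6.** *At height $j$, we have $0\le g_v\le A_j$ and $\|\nabla g_v\|,\|\nabla^2g_v\|\le Ck^3$. Wherever $e_v<1$,*

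$$\big\|\nabla\big(g_v-\beta(w_1,\dots,w_j)\big)\big\|\ge1-\frac j{2k}.$$

*Proof.* The range follows from $0\le\psi_j\le2R_j$ and $A_j=2A_{j-1}+2MR_j$.

The first two derivatives of $e_v$ have norm at most $C/R$ at a leaf. By (Q1), those of $\chi$ have norm at most $C/R_j$. The product rule and a geometric sum give $\|\nabla e_v\|,\|\nabla^2e_v\|\le C/R$ at every node, with $C$ independent of $C_0$. Choose $C_0$ so that

$$3M\|\nabla e_v\|\le\frac1{2k}. \tag{7}$$

The first two derivatives of $g_v$ are bounded by $C$ at a leaf. By (Q1), so are those of $\psi_j(q_v+3e_{v0})$. Since $A_{j-1}/R_j\le Ck^2$, each level increases the gradient bound by at most $2A_{j-1}\|\nabla\chi\|+CM\le Ck^2$. It increases the Hessian bound by at most $Ck^3\|\nabla\chi\|+2A_{j-1}\|\nabla^2\chi\|+CM\le Ck^2$. There are at most $k$ levels.

We prove the last claim by induction. At a leaf, $e_v<1$ implies $s_\xi<1/2$, so $\|\nabla g_v\|^2=2(1-s_\xi)>1$.

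At an internal node, the gradient in $w$ is $a\nabla q-\nabla\beta(w)$, where

$$a=\frac1{R_j}\Gamma'\Big(\frac{q-1}{R_j}\Big)(A_{j-1}+g_{v1}-g_{v0})+M\psi_j'\ \ge\ M\psi_j'\ \ge\ 0.$$

The gradient in the remaining variables is

$$(1-\chi)\nabla(g_{v0}-\beta)+\chi\nabla(g_{v1}-\beta)+3M\psi_j'\nabla e_{v0}.$$

Four cases cover all points with $e_v<1$.

1. If $q\ge R_j+1$, then $\chi=1$ and $e_{v1}<1$. Apply the induction hypothesis to $v1$ and use (7).
2. If $q\le1$ and $e_{v0}<1$, then $\chi=0$. Apply it to $v0$ and use (7).
3. If $1\le q\le R_j+1$, or if $-2\le q\le1$ and $e_{v0}=1$, then $\psi_j'(q+3e_{v0})=1$. By (Q2), the gradient in $w$ has norm at least $M/56-\sqrt k\ge1$.
4. If $q<-2$, then (Q3) and (5) show that the gradient in $w$ has inner product at most $-1$ with $w/\|w\|$. ∎

### D.2 A periodic extension

Let $g$ be the root function. The function $g-\beta$ is unbounded, and truncating it would create stationary points that are easy to find. We therefore use a periodic background and place a copy of $g$ at each of its critical points.

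Set $p=k\ell$ and $P=8\|\Gamma'\|_\infty A_\ell$. Write $y\in\mathbb R^{2p}$ as $y=Pa+\bar y$, with $a\in\mathbb Z^{2p}$ and $\bar y\in[-P/2,P/2)^{2p}$. At least $p$ of the signs $(-1)^{a_i}$ agree. By a fixed rule depending only on $a\bmod2$, choose a set $I$ of $p$ such coordinates, and call their sign $\varsigma$. Identify $\bar y_I$ with $(w_1,\dots,w_\ell)$. For $z=(y,u)$, define

$$h(z)=\sum_{i=1}^{2p}(-1)^{a_i}\big(\beta_0(P/2)-\beta_0(\bar y_i)\big)+\varsigma\,g(\bar y_I,u)\prod_{i=1}^{2p}\Gamma\Big(2-\frac{4|\bar y_i|}P\Big). \tag{8}$$

Put $e(z)=e_{\rm root}(\bar y_I,u)$.

**Lemma 7.** *The function $h$ has period $2P$ in each $y_i$ and period $2\pi R/\sqrt m$ in each $u_i$. There are universal $C_1,C_2\ge1$ such that $|h|\le C_1k^62^\ell$ and both $h$ and $\nabla h$ are $L$-Lipschitz, where $L=C_2k^3$. If $e(z)<1$, then $\|\nabla h(z)\|\ge1/2$.*

*Proof.* Periodicity is immediate, and $|h|\le pP+A_\ell\le C_1k^62^\ell$.

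The sum in (8) is continuously differentiable across cells. Its gradient is $1$-Lipschitz and has norm at most $\sqrt{2p}$. The product vanishes to all orders on cell boundaries, and its first two derivatives are bounded by $C\sqrt p/P$ and $Cp/P^2$. Lemma 6 now gives both Lipschitz bounds.

Suppose some $|\bar y_i|>P/4$. Then $g(\bar y_I,u)$ is locally independent of $y_i$. This is clear if $i\notin I$. Otherwise $\bar y_i$ belongs to some $w_j$ with $\|w_j\|>40R_j$. By (Q1), both $\chi$ and the $\psi_j$ term vanish locally at every node of height $j$. In coordinate $i$, the sum in (8) has derivative of magnitude one, while the second term has derivative of magnitude at most $4\|\Gamma'\|_\infty A_\ell/P=1/2$.

If all $|\bar y_i|\le P/4$, the gradient in $(y_I,u)$ equals $\varsigma\nabla(g-\beta)$, and Lemma 6 applies. ∎

### D.3 What a value reveals

Number the leaves $1,\dots,2^\ell$ from left to right. Give each internal node the number of the last leaf in its left subtree. Say that $z$ *hits* the key of a node $v$ at height $j$ if $q_v(w_j)>0$. A hit requires $\langle\varphi,w_j\rangle>\|w_j\|/2$. By Hoeffding's inequality, a fixed point hits a given key with probability at most $e^{-k/8}$.

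**Lemma 8.** *For each $t\le2^\ell$, there is a function $h^{(t)}$ with $|h^{(t)}|\le C_1k^62^\ell$ such that:*

*(a) It depends only on the puzzles numbered at most $t$ and the keys numbered below $t$.*

*(b) Flipping one sign of puzzle $t$ changes it by at most $3R/m$.*

*(c) If $s_{\xi_t}(u)\le1/4$ and $z$ hits no key numbered at least $t$, then $h(z)=h^{(t)}(z)$ and $e(z)=0$.*

*Proof.* Modify the recursion along the path from leaf $t$ to the root. At the leaf, keep $g_v$ and set $e_v=0$. At an ancestor whose left subtree contains $t$, set $(g_v,e_v)=(g_{v0},0)$. At every other ancestor, use (6). Insert the resulting root function into (8).

The range bounds are unchanged. Ancestors of the second kind use only earlier keys and earlier left subtrees, which proves (a). The leaf function enters the root function affinely with a coefficient in $[0,1]$. A flip changes the leaf function by at most $2\sqrt2R/m$, which proves (b).

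Under the hypotheses of (c), the true $e_v$ vanishes at leaf $t$. At an ancestor of the first kind, $q_v\le0$, so $e_{v0}=0$ gives $g_v=g_{v0}$ and $e_v=0$. At an ancestor of the second kind, $e_{v1}=0$ gives $e_v=0$. Induction along the path proves (c). ∎

## E The cost of completing many chains

Take independent copies $(h_i,e_i)$ for $i=1,\dots,n$, called *blocks*. A learner adaptively submits pairs of points $(i,z),(i',z')$. For each pair it receives a fresh bit with a known law $\mathsf B(h_i(z),h_{i'}(z'))$. Assume that, for arguments of magnitude at most $C_1k^62^\ell$,

$$\mathrm{KL}\big(\mathsf B(a,b)\,\|\,\mathsf B(a',b')\big)\le\gamma\max\{|a-a'|,|b-b'|\}^2. \tag{9}$$

Finally the learner outputs one point $z^i$ in each block. Define

$$Q_0=\Big\lceil\frac{10^{-5}m^2}{\gamma R^2}\Big\rceil,\qquad N_0=\frac{n2^\ell Q_0}{200}.$$

**Lemma 9.** *Suppose $7\le\ell\le k$, $m\ge k^2$ and $100n^24^\ell Q_0\le e^{k/8}$. If the learner receives at most $N_0$ bits, then with probability at least $0.93$, at least half of the blocks have $e_i(z^i)=0$.*

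*Proof.* The hypotheses imply $k\ge114$ and $\log Q_0\le m/64$.

**An ideal run.** Give each block a stage $t_i$, initially $1$. Process each submitted point $(i,z)$ as follows. While $t_i\le2^\ell$, *test* whether $s_\xi(u)>1/4$ for puzzle $t_i$ of block $i$. After a success, increase $t_i$ and continue. After a failure, stop. Assign the point the value $h_i^{(t_i)}(z)$, where $h_i^{(2^\ell+1)}=h_i$, and generate bits from the assigned values. Process the final outputs in the same way.

There are at most $2N_0+n$ points, and each fails at most one test.

**Keys are not guessed.** Fix key $t$ of block $i$, and condition on all other randomness. Tests use no keys. By Lemma 8(a), the run does not use this key while $t_i\le t$. The points of block $i$ whose processing ends at a stage at most $t$ are therefore independent of it.

A union bound shows that the probability of any such hit is at most

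$$n2^\ell(2N_0+n)e^{-k/8}\le0.01.$$

Couple the real and ideal runs using the same randomness. If no such hit occurs, Lemma 8(c) shows that they agree, and every block ending with $t_i\le2^\ell$ has $e_i(z^i)=0$.

**Few puzzles are cheap.** Call a puzzle *cheap* if one of its first $Q_0$ tests succeeds. Fix a puzzle $\xi$, and condition on the other puzzles, all keys and the learner's seed. Consider a modified run in which every test of this puzzle is declared a failure. Stop that run at the $Q_0$-th such test, if it occurs.

Let $\mathcal Y$ be its sequence of bits. The points tested against $\xi$ are functions of $\mathcal Y$. The modified and ideal runs agree until the first successful test of $\xi$. Thus, if the puzzle is cheap, some tested point of the modified run has $s_\xi>1/4$.

At most $Q_0-1$ bits have a conditional law that depends on $\xi$. By Lemma 8(b), (9) and the chain rule, flipping one sign of $\xi$ changes the law of $\mathcal Y$ by KL divergence at most

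$$(Q_0-1)\gamma\,\frac{9R^2}{m^2}\le9\cdot10^{-5}.$$

Independence of the signs and convexity of KL divergence give

$$I(\xi;\mathcal Y)\le\sum_{j=1}^mI(\xi_j;\mathcal Y\mid\xi_{-j})\le9\cdot10^{-5}m.$$

If $\xi$ and $\mathcal Y$ were independent, Hoeffding's inequality would bound the probability that some tested point has $s_\xi>1/4$ by $Q_0e^{-m/32}\le e^{-m/64}$. Applying data processing to the indicator of this event yields

$$\mathbb P(\text{cheap})\le\frac{I(\xi;\mathcal Y)+\log2}{m/64}\le0.01.$$

**Counting.** A completed puzzle that is not cheap accounts for at least $Q_0$ failed tests. The expected number of completed puzzles is therefore at most

$$0.01\,n2^\ell+\frac{2N_0+n}{Q_0}\le0.03\,n2^\ell.$$

By Markov's inequality, more than half of the blocks finish with probability at most $0.06$. Adding the probability of a hit proves the lemma. ∎

## F Proofs of the lower bounds

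### F.1 Discretization and scaling

Set $k=\lceil100\Lambda\rceil$ and $\zeta=800L\delta\epsilon$. Let $\ell$ be the largest integer with $\zeta C_1k^62^\ell\le H/4$. By (3),

$$7\le\ell\le k,\qquad 2^\ell\ge\frac{cH}{k^9\delta\epsilon}.$$

We will choose $m\ge k^2$ and $n\le d/(3m)$. Each block then has dimension $m+2p\le3m$, so $n$ blocks fit in $\mathbb R^d$. Unused coordinates are ignored.

Divide each period into as few equal parts as possible, subject to spacing at most $1/(64L\sqrt{2p})$ in the $y$ coordinates and $1/(64L\sqrt m)$ in the $u$ coordinates. The vector $\eta$ of spacings satisfies $\|\eta\|\le1/(32L)$. Modulo the periods, each $y$ coordinate takes at most $Ck^82^\ell$ values, and each $u$ coordinate at most $Ck^5$. The resulting finite grid $\mathcal G$ satisfies

$$\log_2|\mathcal G|\le C_3mk \tag{10}$$

for a universal $C_3\ge3$.

Let $Z(z)$ round each coordinate of $z$ to an adjacent grid value, independently and without bias. Then $\widetilde h(z)=\mathbb Eh(Z(z))$ is the multilinear interpolant of $h$.

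Inside a grid cell, $\partial_j\widetilde h(z)=\mathbb E\,\partial_jh(Z^{(j)})$, where $Z^{(j)}$ replaces coordinate $j$ of $Z$ by a uniform point of its grid interval. This differs from $\mathbb E\,\partial_jh(Z)$ by at most $L\eta_j$. Also $\|\mathbb E\nabla h(Z)-\nabla h(z)\|\le L\|\eta\|$. Hence, almost everywhere,

$$\|\nabla\widetilde h-\nabla h\|\le2L\|\eta\|\le1/16. \tag{11}$$

Split $x$ into blocks $x^i$, and define

$$z^i=\frac{\sqrt n}{16L\delta}x^i,\qquad J(x)=\frac H2+\frac\zeta n\sum_{i=1}^n\widetilde h_i(z^i). \tag{12}$$

Almost everywhere, $\nabla J=(50\epsilon/\sqrt n)(\nabla\widetilde h_i(z^i))_i$. Thus $J$ is $(G/2)$-Lipschitz by (3).

Put $v(x)=(50\epsilon/\sqrt n)(\nabla h_i(z^i))_i$. By Lemma 7, moving $x$ by at most $\delta$ changes $v(x)$ by at most $50\epsilon/16$. The Clarke subdifferential can be computed from gradients outside any null set (Clarke, 1990, Theorem 2.5.1). Together with (11), this places $\partial_\delta J(x)$ within $50\epsilon/8$ of $v(x)$. If at least half of the blocks have $e_i(z^i)=0$, Lemma 7 therefore gives

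$$\operatorname{dist}(0,\partial_\delta J(x))\ge50\epsilon\Big(\frac1{2\sqrt2}-\frac18\Big)>11\epsilon. \tag{13}$$

### F.2 Proof of Theorem 4

Choose $m=\lfloor D/(C_3k)\rfloor$ and $n=\lfloor d/(3m)\rfloor$. By (3) and (10), we have $m\ge k^2$, $n\ge1$ and $|\mathcal G|\le|\mathcal A|^K$. Fix a surjective decoding map $\mathcal A^K\to\mathcal G$ and one codeword for each grid point.

The initial state is a uniform index $i\in\{1,\dots,n\}$. Each transition appends the chosen action to the state. From initial state $i$, the policy $\pi_x$ generates the codeword of $Z(z^i)$ by sampling each letter from its conditional law given the prefix. On prefixes of probability zero it acts uniformly. Neither the MDP nor the policy class depends on the puzzles or keys.

A trajectory with index $i$ and decoded point $Z$ has return $H/2+\zeta h_i(Z)\in[H/4,3H/4]$. The objective is exactly (12), so Assumptions 1 and 2 hold.

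Executing policies reveals nothing about the secrets. A label on any two trajectories is a bit satisfying (9) with $\gamma=4\kappa\zeta^2$. The definition of $\Lambda$ gives $n2^\ell\le e^\Lambda$ and $Q_0\le e^{2\Lambda}$, so the hypotheses of Lemma 9 hold.

Suppose a learner achieves (1) with at most $N_0/10$ expected labels on every instance. Stop it, with an arbitrary output, before it exceeds $N_0$ labels. Two applications of Markov's inequality show that $\operatorname{dist}(0,\partial_\delta J(\widehat x))\le10\epsilon$ with probability at least $0.8$. By Lemma 9 and (13), this probability, averaged over the secrets, is at most $0.07$. Hence some instance requires more than $N_0/10$ expected labels. Finally,

$$N_0\ge c\,\frac dm\cdot\frac H{k^9\delta\epsilon}\cdot\frac{m^2}{\kappa k^{10}\delta^2\epsilon^2}\ge\frac{c\,dDH}{\kappa\Lambda^{20}\delta^3\epsilon^3}.\qquad∎$$

### F.3 Proof of Theorem 5

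Take $n=1$ and $m=\lfloor d/3\rfloor$. For $Z\in\mathcal G$, put

$$b(Z)=\frac12+\frac{\zeta h(Z)}H\in[1/4,3/4].$$

An oracle returning a $\mathrm{Ber}(b(Z))$ bit satisfies (9) with $\gamma=6\zeta^2/H^2$. Again $Q_0\le e^{2\Lambda}$, so Lemma 9 applies, now with

$$\frac{c\,d^2H^3}{\Lambda^{19}\delta^3\epsilon^3}\le N_0\le e^{3\Lambda}.$$

We construct policies whose calls reveal almost nothing beyond this oracle.

**The instance.** Fix a set $\Sigma\subseteq\mathcal A^K$ of even size at least $|\mathcal A|^K/2$. For each context $j\in\{1,\dots,n_*\}$, independently color a uniformly random half of $\Sigma$ with $1$ and the rest with $0$. For each $(j,Z)$, independently draw a $\mathrm{Ber}(b(Z))$ color, and then a uniform string $a(j,Z)\in\Sigma$ of that color.

The initial state consists of a uniform context $j$ and a uniform vector $o\in[0,1)^{m+2p}$. States record the actions as before. The policy $\pi_x$ rounds $z=z^1$ by $Z_i=\eta_i\lfloor z_i/\eta_i+o_i\rfloor$, modulo the periods. At each step it plays the corresponding letter of $a(j,Z)$, whatever the prefix. The return is $H$ times the color of the action string in context $j$, and is zero outside $\Sigma$.

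The objective $J_*$ interpolates $H$ times the empirical color frequencies over contexts, whereas $J$ in (12) interpolates $Hb$. The grid is finite. For sufficiently large $n_*$, the difference $J_*-J$ is therefore $\epsilon$-Lipschitz with probability at least $0.99$. On this event Assumptions 1 and 2 hold, and (13) holds for $J_*$ with the bound $10\epsilon$.

**The simulation.** Stop the learner before it exceeds its call budget or $N_0/2$ labels. Strengthen each policy call to reveal the entire string $a(j,Z)$. Strengthen each label request to reveal the colors of both strings. By (3), the number $M_*$ of strings seen in calls or submitted for labels is at most $|\mathcal A|^{K/2}/20$.

Given the history and the colors of the strings seen so far, each coloring is uniform among its balanced completions. Two consequences follow.

- A call at a new $(j,Z)$ returns a string already seen in context $j$ with probability at most $2M_*/|\Sigma|$. Otherwise its string is uniform among the unseen strings, whichever color was drawn.
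- The color of an unseen string of $\Sigma$ submitted for a label is within total variation distance $2M_*/|\Sigma|$ of a fair bit.

The interaction is thus within total variation distance $2M_*^2/|\Sigma|\le0.01$ of the following simulation. Each new call returns a uniform unseen string. Its color is drawn from $\mathrm{Ber}(b(Z))$ only when a label first requires it. Unseen submitted strings of $\Sigma$ receive fair colors, and repeated requests are answered consistently.

This simulation uses at most $N_0$ oracle bits. By Lemma 9, the output in the real interaction has $e(z)=0$ with probability at least $0.92$. The probability that $J_*-J$ is $\epsilon$-Lipschitz and $\operatorname{dist}(0,\partial_\delta J_*(\widehat x))\le10\epsilon$ is therefore at most $0.08$.

If the learner achieved (1) with at most $N_0/20$ expected labels on every admissible instance, Markov's inequality would make this probability at least $0.99\cdot0.8$. This contradiction proves the theorem. ∎
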